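# Separable Neural Networks at Finite Rank: Sharp Rank Threshold, Global Convergence, and Physics-Informed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable neural networks (SepNNs) are used at small rank, but the training theory of Luo & Meng (2026) requires the rank to be infinite. We determine how much rank a bivariate SepNN needs under their separable preconditioned gradient descent (SepPGD). First, for targets of rank $r$ and preconditioners of condition number $\kappa$, the rank that excludes all spurious local minima is of exact order
$$\log\kappa+\min\{r^2,\ r\log^{2/3}\kappa\}.$$
The known threshold for unstructured losses is quadratic in $\kappa$. For $r=1$ we find the threshold exactly. Second, above the threshold SepPGD converges to the target from almost every initialization. Third, for the two-dimensional Poisson equation with a low-rank source, every local minimum of the Ritz or residual loss is root-exponentially accurate, uniformly in the resolution. Counterexamples show that the guarantees fail for a wave equation and in three or more dimensions.

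## 1 Introduction

A bivariate SepNN of rank $R$ has the form $f_{\Theta_1}(x_1)^\top f_{\Theta_2}(x_2)$, where each factor network has $R$ outputs. Such models represent images and serve as physics-informed neural networks (PINNs) (Cho et al., 2023). On an $n\times n$ grid the output is $Z=AB^\top$, where $A,B\in\mathbb R^{n\times R}$ hold the factor outputs.

Luo & Meng (2026) showed that the neural tangent kernel (NTK) of a SepNN is deterministic at infinite width and rank, and random at fixed rank. To reduce spectral bias they introduced SepPGD, which uses one preconditioner per variable. Call these $P$ and $Q$. By their Lemma 2, SepPGD with target $Y$ is gradient descent on
$$L(A,B)=\tfrac12\|AB^\top-Y\|_{\mathcal S}^2,\qquad \|X\|_{\mathcal S}^2=\langle X,\mathcal SX\rangle,\qquad \mathcal SX=PX+XQ. \tag{1}$$
After rescaling, $I\preceq P,Q\preceq\kappa I$, where $\kappa$ is the ratio of NTK eigenvalues that the preconditioner flattens.

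They left convergence at fixed rank open. The difficulty is that removing spectral bias makes $\kappa$ large, and ill-conditioned low-rank problems can have spurious local minima. Three questions follow: 1) How much rank removes these minima? 2) Does SepPGD then reach the target? 3) What happens for losses that come from differential equations? This work contributes the following.

- We determine the rank threshold for all $r$ and $\kappa$ up to absolute constants, and exactly for $r=1$.
- We prove global convergence of SepPGD above the threshold, without linearizing the product of the factors.
- We prove global guarantees for separable Poisson solvers, and identify two settings in which such guarantees are false.

## 2 Rank Threshold of SepNN

**Rank Threshold.** A *second-order point* satisfies $\nabla L=0$ and $\nabla^2L\succeq0$. When $\operatorname{rank}Y\le R$, a *spurious minimum* is a matrix $Z\ne Y$ that is a strict local minimizer of the loss among matrices of rank at most $R$. Every factorization of a spurious minimum is a second-order point.

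**Definition 1.** Let $R^*(r,\kappa)$ be the least positive integer such that, for all $R\ge R^*(r,\kappa)$, all grid sizes, all $I\preceq P,Q\preceq\kappa I$ and all $Y$ of rank at most $r$, every second-order point of (1) has $AB^\top=Y$.

**Theorem 1** (Order of the rank threshold). *There are absolute constants $c,C>0$ such that, for all $r\ge1$ and $\kappa\ge3$,*
$$c\ \le\ \frac{R^*(r,\kappa)}{\log\kappa+\min\{r^2,\ r\log^{2/3}\kappa\}}\ \le\ C .$$
*Explicitly, with $m=\lceil2\log\kappa\rceil$, every second-order point has $AB^\top=Y$ once*
$$R>\min\{2rm,\ \ r^2+m,\ \ 2m+27rm^{2/3}\}. \tag{2}$$

For rank-one targets the constant can be found as well. Let $\mu(\lambda)=\frac\pi2K(\sqrt{1-\lambda^2})/K(\lambda)$, where $K$ is the complete elliptic integral of the first kind.

**Theorem 2** (Exact threshold for rank-one targets). *For $\kappa>1$ put*
$$R_1(\kappa)=\frac{\mu(1/2)\,\mu(1/\kappa)}{\pi^2}=0.2036\ldots\times\log(4\kappa)+o(1).$$
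*If $R>R_1(\kappa)$ and $Y$ has rank one, every second-order point has $AB^\top=Y$. If $1\le R<R_1(\kappa)$, some $I\preceq P=Q\preceq\kappa I$ and some rank-one $Y$ have a spurious minimum.*

The proofs are in Sections A.2–A.5. The idea behind the upper bound is as follows.

The spectrum of $Q$ splits into $m$ windows, on each of which $Q$ is nearly constant. Rotating the error $E=Z-Y$ inside a window is then almost a symmetry of the loss. For a skew matrix $\Omega$, the curve $Y+E(I+s\Omega)^{-1}$ rotates the error to first order and shrinks it to second order. It keeps rank $R$ under at most $r^2$ linear conditions on $\Omega$. So all windows together offer at most $r^2$ independent descent directions of this kind, which gives the bound $r^2+m$.

A window with few such directions must contain a large subspace on which the error is exponentially small. These subspaces cannot accumulate in neighboring windows. Balancing the two restrictions gives the exponent $2/3$, and a construction from Cauchy matrices attains it.

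**Related Work.** For the unweighted loss, rank $r$ suffices (Baldi & Hornik, 1989). General weights create local minima and make the problem NP-hard (Gillis & Glineur, 2011). The guarantees of Zhu et al. (2018) and Uschmajew & Vandereycken (2020) require a loss that is well conditioned on low-rank matrices.

The closest result we know is due to Zhang (2022). For symmetric factorizations and general losses of condition number $\kappa$, he shows that $R>\frac14(\kappa-1)^2r$ and $R\ge r$ suffice, and that the quadratic dependence on $\kappa$ is necessary. When $\kappa\ge n$, which is natural for strong preconditioning and for differential operators, a bound of this size gives nothing beyond full rank. Theorem 1 gives $r^2+O(\log n)$ whenever $\kappa$ is polynomial in $n$.

The loss (1) is also the energy of a Sylvester equation. Its Lyapunov case underlies the low-rank solver of Vandereycken & Vandewalle (2010).

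## 3 Global Convergence of SepPGD

**Fixed-Rank Dynamics.** Hold $P,Q$ fixed, and let $G=\mathcal S(AB^\top-Y)$. If the factor networks have fixed kernel matrices $K_1,K_2\succ0$ on the grid, SepPGD reads
$$(A,B)\leftarrow(A-\eta K_1GB,\ \ B-\eta K_2G^\top A). \tag{3}$$
This is exact when the output layers are trained on hidden features of rank $n$. It is also the usual infinite-width description of fully trained factor networks. The NTK of the SepNN itself still changes along (3).

**Corollary 1** (Global convergence at finite rank). *For every bounded set of initial points there is $\eta_0>0$ such that, for each $0<\eta\le\eta_0$, iteration (3) converges to a second-order point from almost every point of the set. In particular, $AB^\top\to Y$ if $\operatorname{rank}Y\le r$ and (2) holds. Conversely, a spurious minimum traps a nonempty open set of initial points for all small $\eta$.*

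**Remark 1.** Some surplus rank is necessary. By Theorem 2, once $\kappa>17+12\sqrt2$, a rank-one SepNN can fail with positive probability to learn a rank-one target from Gaussian initialization.

The proof (Section A.6) uses only that the loss is a positive definite quadratic in $Z$. Convergence to second-order points therefore holds for the losses of the next section too.

## 4 Physics-Informed Losses

**Poisson Equation.** For $\alpha\in\{1,2\}$ let $L_\alpha=\frac12\|AB^\top-Y\|^2_{\mathcal S^\alpha}$. In the sine basis, $-\Delta u=f$ on $(0,\pi)^2$ becomes $PY+YQ=F$ with $P=Q=\operatorname{diag}(1,4,\dots,n^2)$. Then $L_1$ is the Ritz energy up to an additive constant, and $L_2$ is the PINN residual loss. The next result covers both losses and arbitrary targets.

**Theorem 3** (Residual loss and arbitrary targets). *There is an absolute constant $C$ with the following property. Let $I\preceq P,Q\preceq\kappa I$ and $R\ge Cr\log(2\kappa)$. For any $Y$ and any $Y_r$ of rank at most $r$, every second-order point of $L_\alpha$ satisfies*
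$$\|Z-Y\|^2_{\mathcal S^\alpha}\le\max\Big\{1,\ \frac{C\kappa^\alpha r\log(2\kappa)}{R}\Big\}\,\|Y_r-Y\|^2_{\mathcal S^\alpha}.$$

Thus rank $O(r\log n)$ recovers every rank-$r$ solution exactly. Often it is the source $F$ that has low rank. In that case the condition number disappears.

**Theorem 4** (Resolution-independent accuracy). *Let $P,Q\succeq I$, $PY+YQ=F$, $\operatorname{rank}F\le r$ and $s>0$. For every $R$, every second-order point of $L_\alpha$ satisfies*
$$\|Z-Y\|^2_{\mathcal S^\alpha}\le C_s\,\|P^{\alpha-1+s}F\|_F^2\,\exp\big(-c_s\sqrt{R/r}\big),$$
*where $c_s,C_s>0$ depend only on $s$.*

**Prior Arts.** Accurate low-rank approximations of such solutions are known to exist and can be built by specialized methods (Dahmen et al., 2016; Beckermann & Townsend, 2017). Theorem 4 shows that root-exponential accuracy holds at every local minimum, so gradient descent attains it. Its proof uses analyticity of a parametric Galerkin solution, an idea from reduced basis methods (Maday et al., 2002).

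**Limits.** Both the type of the equation and the number of variables matter.

**Proposition 1** (Obstructions).

*(a) For the Poisson equation, $\alpha\in\{1,2\}$ and $1\le R\le\log_{14}n$, some rank-one solution has a spurious minimum.*

*(b) Consider the residual loss of $u_{tt}-u_{xx}+\frac12u=f$ in the basis $\cos(it)\sin(jx)$, $1\le i,j\le n$. For every $1\le R<n$, some rank-one solution has a spurious minimum with $\|Z-Y\|_F\ge\frac34\sqrt{R+1}\,\|Y\|_F$.*

*(c) Consider the Poisson equation in $D\ge3$ variables, and SepNNs that are sums of $R$ products. For arbitrarily large $R$, some source of rank two has a local minimum whose loss is arbitrarily close, in ratio, to that of the zero function.*

## 5 Conclusions and Discussions

For a target of fixed rank, separable preconditioning costs only an additive $O(\log\kappa)$ in model rank, and this cost is unavoidable in the worst case. Logarithmic rank also suffices for Poisson residuals with solutions of fixed rank, whereas a wave residual can require full rank.

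The positive results concern two factors. Corollary 1 assumes fixed preconditioners and factor kernels, and gives no iteration count. The factor $\kappa^\alpha$ makes Theorem 3 weak for targets that are far from low rank. For $\alpha=2$, the joint order of the threshold in $r$ and $\kappa$ remains open.

## A Appendix

Matrices may be rectangular. We take $P=\operatorname{diag}(p_i)$ without loss of generality and write rows as column vectors. The Euclidean, operator and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$.

### A.1 Optimality Conditions

The following facts are standard, and hold for any positive definite $\mathcal S$.

**Lemma 1.** *Let $(A,B)$ be a second-order point with $Z=AB^\top\ne Y$, and let $G=\mathcal S(Z-Y)$. Then $GB=0$, and $A,B$ have rank $R$. Along any smooth curve of matrices of rank at most $R$ through $Z$, the loss has zero first derivative and nonnegative second derivative at $Z$. For all vectors $x,y,w$ and all $v\in\operatorname{col}B$,*
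$$|x^\top Gy|\,|v^\top w|\le2\,\|xv^\top\|_{\mathcal S}\,\|Zwy^\top\|_{\mathcal S}. \tag{4}$$

*Proof.* We have $GB=\nabla_AL=0$. The Hessian condition is
$$\|\dot AB^\top+A\dot B^\top\|_{\mathcal S}^2+2\langle G,\dot A\dot B^\top\rangle\ge0.$$
If $B\xi=0$ with $\xi\ne0$, the choices $\dot A=sx\xi^\top$ and $\dot B=y\xi^\top$ with $s\in\mathbb R$ force $G=0$. The same applies to $A$, so both have rank $R$.

A curve $Z(s)$ lifts to the factors by $A(s)=Z(s)B(B^\top B)^{-1}$ and $B(s)^\top=A(s)^+Z(s)$. This proves the claim about curves.

For (4), write $v=B\xi$ and take $\dot A=sx\xi^\top$, $\dot B=\pm s^{-1}yw^\top B$. Apply the triangle inequality and optimize over $s>0$. ∎

**Compression.** Let $V$ be an orthonormal basis of $\operatorname{col}B+\operatorname{row}Y$. Replacing $(B,Y,Q)$ by $(V^\top B,YV,V^\top QV)$ restricts (1) to a linear subspace. This preserves its form, the bounds on $Q$, and the second-order conditions.

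So if $\operatorname{rank}Y\le r$ and $Z\ne Y$, we may assume that there are $R+r'$ columns with $r'\le r$, and that $\ker Z\cap\ker Y=0$. Here $r'=\dim\ker Z\ge1$, since otherwise $GB=0$ gives $G=0$.

### A.2 Proof of Theorem 1: Upper Bound

Suppose that $E=Z-Y\ne0$ at a second-order point. Compress, and then diagonalize $Q$.

Partition the columns into $m$ windows, so that window $t$ has eigenvalues in $[\frac34\tau_t,\frac54\tau_t]$, where $\tau_t=\frac43(\frac53)^t$ and $0\le t<m$. Let $\nu_t$ be its dimension, and let $E_t,G_t,Q_t$ be the corresponding blocks. Put
$$\Delta_t=Q_t-\tau_tI,\qquad |u|_t^2=u^\top(P+\tau_t)u,\qquad \beta_t=\max_{|v|=1}|E_tv|_t .$$
Then $G_t=(P+\tau_t)E_t+E_t\Delta_t$, and
$$|\langle E_tv,E_t\Delta_tv\rangle|\le\tau_t^{-1}|E_tv|_t\,|E_t\Delta_tv|_t,\qquad\|\Delta_t\|\le\tau_t/4. \tag{5}$$

**Step 1: Rotations.** Let $\Omega=\bigoplus_t\Omega_t$ be skew and block diagonal, with $Y\Omega(\ker Z)=0$. This imposes at most $rr'$ linear conditions. The matrix $Y+E(I+s\Omega)^{-1}$ annihilates $(I+s\Omega)\ker Z$, so it has rank at most $R$. Lemma 1 gives
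$$0\le\|E\Omega\|_{\mathcal S}^2+2\langle G,E\Omega^2\rangle\le-\sum_t\operatorname{tr}(\Omega_t^\top\Sigma_t\Omega_t),$$
where $\Sigma_t=G_t^\top E_t+E_t^\top G_t-\frac54E_t^\top(P+\tau_t)E_t$. The second inequality uses $Q_t\preceq\frac54\tau_t$ and $\operatorname{tr}(X\Omega_t^2)=-\operatorname{tr}(\Omega_t^\top X\Omega_t)$. Note that
$$v^\top\Sigma_tv=\tfrac34|E_tv|_t^2+2\langle E_tv,E_t\Delta_tv\rangle. \tag{6}$$

Let $\lambda_1\ge\dots\ge\lambda_{\nu_t}$ be the eigenvalues of $\Sigma_t$. In its eigenbasis,
$$\operatorname{tr}(\Omega_t^\top\Sigma_t\Omega_t)=\sum_{k<l}(\lambda_k+\lambda_l)(\Omega_t)_{kl}^2.$$
Let $\iota_t$ be the number of pairs $k<l$ with $\lambda_k+\lambda_l>0$. Counting dimensions gives
$$\sum_t\iota_t\le rr'. \tag{7}$$

By (5) and (6), $\lambda_1\ge\beta_t^2/4$ and $\lambda_{\nu_t}\ge\min_a(\frac34a^2-\frac12a\beta_t)=-\beta_t^2/12$. Hence $\iota_t\ge\nu_t-1$ whenever $\beta_t>0$. The windows with $\beta_t=0$ lie in $\ker E$, which has dimension at most $r$ because $\ker E\cap\ker Y=0$. Therefore $R+r'\le rr'+m+r$, and so $R\le r^2+m$.

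**Step 2: Weak directions cannot accumulate.** Take some windows from a run of at most $J$ consecutive ones, and put $\Gamma=(5/3)^{J-1}$. Suppose that each contains a subspace $\mathcal K_t$ on which $|E_tv|_t\le\epsilon\beta_t|v|$, where $\epsilon\,\Gamma\sqrt J\le\frac14$. We claim that
$$\Big(\bigoplus_t\mathcal K_t\Big)\cap\operatorname{col}B\cap\ker Y=0. \tag{8}$$

Suppose that $v$ is a unit vector in this intersection. Then $Ev=Zv\ne0$, so the largest value $\beta=\beta_{t_*}$ among the chosen windows is positive. Let the unit vector $y$ in window $t_*$ attain it, and put $x=Ey$.

By (5), $x^\top Gy\ge\frac34\beta^2$. The numbers $\tau_t$ in the run differ by factors of at most $\Gamma$, so
$$\|xv^\top\|_{\mathcal S}^2\le\tfrac54\Gamma\beta^2,\qquad\|Evy^\top\|_{\mathcal S}^2\le\tfrac54|Ev|_{t_*}^2\le\tfrac54\Gamma J\epsilon^2\beta^2 .$$
Now (4) with $w=v$ gives $\frac34\le\frac52\epsilon\Gamma\sqrt J\le\frac58$, a contradiction. This proves (8).

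For a first application, take $J=1$ and let $\mathcal K_t$ be the intersection of window $t$ with $\operatorname{col}B$. On this subspace $G_tv=0$, so (5) gives $|E_tv|_t\le\frac14\beta_t|v|$. Since $\operatorname{col}B\cap\ker Y$ has codimension at most $2r$, (8) gives $\nu_t\le2r$. Hence $R\le2rm$.

**Step 3: Few rotations force many weak directions.** Fix an integer $J\ge1$ and a window with $\nu=\nu_t\ge3$. Let $h=\lceil\nu/2\rceil$, let $\delta=-\lambda_h$, and let $d$ be the number of eigenvalues of $\Sigma_t$ that exceed $\delta$. Then $\lambda_k+\lambda_l>0$ for $k\le d$ and $l\le h$. Hence
$$\iota_t\ge d(h-1)/2\ge d\nu/8.$$
Call the window *deep* if $10Jd\le\nu/2$. Every other window, including those with $\nu\le2$, satisfies
$$\nu_t\le2+\sqrt{160J\iota_t}. \tag{9}$$

In a deep window, let $\mathcal U$ be the span of the eigenvectors with eigenvalue at most $\delta$. Let $\mathcal K^{0}$ be the whole window, and let
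$$\mathcal K^{j}=\{v:\ v,\Delta_tv,\dots,\Delta_t^{j-1}v\in\mathcal U\}.$$
This subspace has codimension at most $jd$, so its dimension is at least $h$ for $j\le10J$. Also $\Delta_t\mathcal K^j\subset\mathcal K^{j-1}$.

Let $b_j$ be the maximum of $|E_tv|_t$ over unit vectors $v\in\mathcal K^j$. For these vectors, (5) and (6) give
$$\delta\ge v^\top\Sigma_tv\ge\tfrac34|E_tv|_t^2-\tfrac12|E_tv|_t\,b_{j-1}\ge-b_{j-1}^2/12 .$$
By the Courant–Fischer theorem, $\lambda_h\ge-b_{j-1}^2/12$, that is, $\delta\le b_{j-1}^2/12$. Taking a maximizing $v$ yields $9b_j^2-6b_jb_{j-1}\le b_{j-1}^2$, so $b_j\le0.81\,b_{j-1}$. Hence $b_{10J}\le8^{-J}\beta_t$.

**Step 4: Counting.** Apply Step 2 with $\epsilon=8^{-J}$ to the subspaces $\mathcal K^{10J}$. It shows that the deep windows in any run of at most $J$ windows have total dimension at most $4r$. Combining this with (7), (9) and the Cauchy–Schwarz inequality gives
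$$R\le2m+13r\sqrt{Jm}+4r\lceil m/J\rceil .$$
With $J=\lceil m^{1/3}\rceil$ this is at most $2m+27rm^{2/3}$. The three bounds together contradict (2). ∎

### A.3 Constructing Spurious Minima

We use the kernel parameterization of Manton et al. (2003). Consider a loss $\sum_{i,j}w_{ij}(X_{ij}-Y_{ij})^2$ with $w_{ij}>0$. Put $M_i=\operatorname{diag}_j(w_{ij})$, and let $y_i$ be the rows of $Y$.

Let $U$ have independent columns. The unique minimizer $X(U)$ subject to $XU=0$ has rows $y_i-M_i^{-1}Uc_i$, where
$$N_i=U^\top M_i^{-1}U,\qquad c_i=N_i^{-1}U^\top y_i.$$
The minimum is $\mathcal F(U)=\sum_iy_i^\top UN_i^{-1}U^\top y_i$.

Suppose that $YH=0$, and put $\dot N_i=H^\top M_i^{-1}U+U^\top M_i^{-1}H$. Expanding the inverse gives
$$\mathcal F(U+H)=\mathcal F(U)-\sum_ic_i^\top\dot N_ic_i+\mathcal H+O(\|H\|^3), \tag{10}$$
$$\mathcal H=\sum_ic_i^\top\big(\dot N_iN_i^{-1}\dot N_i-H^\top M_i^{-1}H\big)c_i .$$

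**Lemma 2.** *Partition the rows into nonempty sets $\mathcal I_1,\dots,\mathcal I_\rho$, and the $R+\rho$ columns into nonempty sets $\mathcal J_1,\dots,\mathcal J_\rho$. Let $a_i,b_j>0$ and $\pi_{ij}=a_i^2b_j^2/w_{ij}$. For $h\in\mathbb R^{(R+\rho)\times\rho}$ define*
$$\mathcal H(h)=\sum_{k,l}\sum_{i\in\mathcal I_k}\Bigg[\frac{\big(\sum_{j\in\mathcal J_k}\pi_{ij}h_{jl}+\sum_{j\in\mathcal J_l}\pi_{ij}h_{jk}\big)^2}{\sum_{j\in\mathcal J_l}\pi_{ij}}-\sum_{j\in\mathcal J_l}\pi_{ij}h_{jk}^2\Bigg]. \tag{11}$$
*Suppose that $\mathcal H$ is positive definite on $\{h:Wh=0\}$, where $W$ has $q\ge0$ rows and $\rho+q\le R$. Then, after $q$ rows with any positive weights are appended, some target of rank at most $\rho+q$ has a spurious minimum at rank $R$.*

*Proof.* Let $C_k=[a_ib_j/w_{ij}]_{\mathcal I_k\times\mathcal J_k}$, and let $\mathbf a_k,\mathbf b_k$ be the matching parts of $a,b$. Take $Y$ block diagonal, with blocks
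$$\frac{C_k\mathbf b_k\mathbf a_k^\top C_k}{\mathbf a_k^\top C_k\mathbf b_k}.$$
Let $U$ have columns $\mathbf b_k$, extended by zeros. Then $c_i=a_ie_k$ for $i\in\mathcal I_k$, and $X(U)=Y-\bigoplus_kC_k\ne Y$.

Since $\ker Y$ is a complement of $\operatorname{col}U$, the matrices $U+H$ with $YH=0$ parameterize all nearby $\rho$-dimensional subspaces. The linear term of (10) is $-2\sum_k\mathbf a_k^\top C_kH_{\mathcal J_k,k}$, which vanishes when $YH=0$. With $H=\operatorname{diag}(b)h$, the quadratic term is (11).

Define $\tilde W$ to be zero on $\operatorname{col}U$ and equal to $W\operatorname{diag}(b)^{-1}$ on $\ker Y$. Append the rows $\Lambda\tilde W$ to the target. In the same coordinates, they add $\Lambda^2$ times a positive definite form in $Wh$ to the quadratic term. So for large $\Lambda$, the subspace $\operatorname{col}U$ is a strict local minimizer of $\mathcal F$.

The matrix $Z=X(U)$ has rank exactly $R$. Otherwise it would annihilate other nearby subspaces, contradicting strictness. Every nearby matrix of rank at most $R$ therefore has kernel near $\operatorname{col}U$, so $Z$ is a strict local minimizer. ∎

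For $\rho=1$ and $q=0$, the hypothesis on $\mathcal H$ is
$$\sigma_{\min}\big(\operatorname{diag}(\pi\mathbf 1)^{-1/2}\,\pi\,\operatorname{diag}(\pi^\top\mathbf 1)^{-1/2}\big)>\tfrac12. \tag{12}$$
A spurious minimum remains one when $Y$ and $Z$ are padded with zeros, because passing to a submatrix increases neither rank nor loss.

We also need the classical inversion formula for a Cauchy matrix $\mathcal C=[1/(p_i+p_j)]$ with $0<p_0<p_1<\cdots$. With $O=\operatorname{diag}((-1)^i)$, it reads
$$\mathcal C^{-1}=\operatorname{diag}(\gamma)\,O\mathcal CO\,\operatorname{diag}(\gamma),\qquad\gamma_i=2p_i\prod_{k\ne i}\frac{p_i+p_k}{|p_i-p_k|}. \tag{13}$$

### A.4 Proof of Theorem 2

Let $\zeta$ be the minimum of $\max_{[1,\kappa]}\varphi^2$ over the functions $\varphi(p)=\prod_{l=1}^R\frac{z_l-p}{z_l+p}$ with $z_l>0$. By Zolotarev's theorem, the minimizer $\varphi$ takes the values $\pm\sqrt\zeta$ alternately at $R+1$ points of $[1,\kappa]$, and $\mu(\zeta)=\pi^2R/\mu(1/\kappa)$ (Akhiezer, 1990, §§50–51; Beckermann & Townsend, 2017, §3).

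Since $\mu$ is strictly decreasing, $\zeta<\frac12$ when $R>R_1(\kappa)$, and $\zeta>\frac12$ when $R<R_1(\kappa)$. Telescoping gives
$$\frac{1-\varphi(p)\varphi(q)}{p+q}=\sum_{l=1}^R\psi_l(p)\psi_l(q),\qquad\psi_l(p)=\frac{\sqrt{2z_l}}{z_l+p}\prod_{k<l}\frac{z_k-p}{z_k+p}. \tag{14}$$

**Above the Threshold.** Suppose that $Z\ne Y$ at a second-order point. Compress to $R+1$ columns and diagonalize $Q$. Write $\ker Z=\mathbb Rb$ and $\langle u,v\rangle_i=u^\top(p_i+Q)^{-1}v$.

The condition $GB=0$ says that $Z=X(b)$. Hence the $c_i$ are not all zero, and $Yb\ne0$. By Lemma 1 and (10), every $H\in\ker Y$ satisfies $\sum_ic_i^2\langle b,H\rangle_i=0$ and
$$\mathcal H(H)=\sum_ic_i^2\Big(\frac{4\langle b,H\rangle_i^2}{\langle b,b\rangle_i}-\langle H,H\rangle_i\Big)\ge0 .$$
For such $H$ we have $\mathcal H(H+sb)=\mathcal H(H)+3s^2\sum_ic_i^2\langle b,b\rangle_i$. So $\mathcal H\ge0$ on all of $\mathbb R^{R+1}$.

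Choose $H\ne0$ with $b^\top\psi_l(Q)H=0$ for $l=1,\dots,R$. By (14), $\langle b,H\rangle_i=\varphi(p_i)\langle\varphi(Q)b,H\rangle_i$. Therefore $\langle b,H\rangle_i^2\le\zeta^2\langle b,b\rangle_i\langle H,H\rangle_i$. Since $\zeta<\frac12$, this gives $\mathcal H(H)<0$, a contradiction.

**Below the Threshold.** Let $P=Q$ be diagonal, with the alternation points as entries. By (14), $\mathcal C\succeq\zeta\,O\mathcal CO$.

Put $M=\operatorname{diag}(\gamma)^{1/2}\mathcal C\operatorname{diag}(\gamma)^{1/2}\succ0$. By (13), $M^{-1}=OMO$. Thus $M\succeq\zeta M^{-1}$, and the spectrum of $M$ is closed under inversion. It therefore lies in $[\zeta^{1/2},\zeta^{-1/2}]$.

Let $u>0$ be the Perron vector of $M$, and take $a_i^2=b_i^2=u_i\sqrt{\gamma_i}$. The matrix in (12) is then $M/\lambda_{\max}(M)$, whose singular values are at least $\zeta>\frac12$. Lemma 2 applies. ∎

### A.5 Proof of Theorem 1: Lower Bound

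Theorem 2 gives $R^*\ge c\log\kappa$, and clearly $R^*\ge r$. It remains to obtain the term $\min\{r^2,r\log^{2/3}\kappa\}$.

**Construction.** Fix integers $J\ge2$ and $d\ge1$. Put $\ell=J^2$ and $\lambda_j=e^{j/J}$ for $0\le j<\ell$. Let $\sigma\le\frac12$ be the least eigenvalue of $\mathcal C=[1/(\lambda_i+\lambda_j)]$. Since
$$\sum_{k\ge1}\log\coth\frac k{2J}\le2J\int_0^\infty\log\coth x\,dx=O(J),$$
formula (13) gives $\sigma\ge e^{-O(J)}$. Put $\theta=(40\ell^2/\sigma^2)^2=e^{O(J)}$.

Use $\rho=d\ell$ blocks, indexed by $k=(s,u)$ with $0\le s<\ell$ and $1\le u\le d$. Block $(s,u)$ has $\ell$ rows and $\ell$ columns. On it, $P$ and $Q$ have eigenvalues $\theta^s\lambda_j$, and $a_i=b_j=\theta^{s/4}$. All eigenvalues lie in $[1,e^{C_0J^3}]$ for an absolute constant $C_0$.

The diagonal blocks of $\pi$ equal $\mathcal C$. Between blocks $k=(s,u)$ and $l=(s',u')$, the entries of $\pi$ are at most $\omega_{kl}=\theta^{-|s-s'|/2}$.

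**Positivity.** Write $\mathbf h_{kl}=(h_{jl})_{j\in\mathcal J_k}$. In (11), use $(x+y)^2\ge x^2/2-y^2$, and bound the term $y^2$ by the Cauchy–Schwarz inequality. This gives
$$\mathcal H(h)\ge\sum_{k,l}\Big(\frac{\sigma^2}{2\ell\,\omega_{kl}}-2\ell\,\omega_{kl}\Big)|\mathbf h_{kl}|^2 .$$
Let $W$ sum over $s$. It has $d\ell$ rows, and $Wh=0$ means $\sum_s\mathbf h_{(s,u),l}=0$ for all $u,l$.

Fix $u$ and $l=(s',u')$, and put
$$\Xi=\sum_{s\ne s'}\theta^{|s-s'|/2}\,|\mathbf h_{(s,u),l}|^2.$$
The constraint and the Cauchy–Schwarz inequality give $|\mathbf h_{(s',u),l}|^2\le4\theta^{-1/2}\Xi$. The terms with this $u$ and $l$ therefore sum to at least
$$\Big(\frac{\sigma^2}{2\ell}-\frac{10\ell}{\sqrt\theta}\Big)\Xi=\frac{\sigma^2}{4\ell}\,\Xi .$$
So $\mathcal H$ is positive definite on $\{Wh=0\}$. Lemma 2 yields a target of rank at most $2d\ell$ with a spurious minimum at rank $R=d\ell(\ell-1)$.

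**Choice of Parameters.** Take
$$J=\Big\lfloor\min\big\{\sqrt{r/2},\ (C_0^{-1}\log\kappa)^{1/3}\big\}\Big\rfloor.$$
If $J\ge2$, the choice $d=\lfloor r/(2\ell)\rfloor$ gives $R\ge r(J^2-1)/4\ge c\min\{r^2,r\log^{2/3}\kappa\}$. If $J<2$, this minimum is $O(r)$, and $R^*\ge r$ suffices. ∎

### A.6 Proof of Corollary 1

In the variables $U=K_1^{-1/2}A$ and $V=K_2^{-1/2}B$, iteration (3) is ordinary gradient descent on a polynomial. Put $\Delta=U^\top U-V^\top V$. Since $U^\top\nabla_UL=(\nabla_VL)^\top V$, one step changes $\Delta$ by at most $\eta^2\|\nabla L\|_F^2$ in Frobenius norm.

Let $L_0>0$ and $\Delta_0$ bound $L$ and $\|\Delta\|_F$ on the initial set. The identity
$$\|U^\top U\|_F^2+\|V^\top V\|_F^2=\|\Delta\|_F^2+2\|UV^\top\|_F^2$$
shows that $\{L\le L_0,\ \|\Delta\|_F\le\Delta_0+1\}$ is compact. Fix an open ball containing this set. Choose $\eta_0\le1/(2L_0)$ so small that a step from the set stays in the ball, and $\eta_0\|\nabla^2L\|<1$ on the ball.

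By induction, each step lowers $L$ by at least $\eta\|\nabla L\|_F^2/2$, and $\Delta$ moves by at most $2\eta L_0\le1$ in total. So the iterates stay in the compact set. Bounded gradient iterates with this sufficient decrease converge to a stationary point when the objective is analytic (Absil et al., 2005).

The step map is a local diffeomorphism on the ball. Hence the initial points whose limit has a negative Hessian eigenvalue form a null set, by the stable manifold argument of Lee et al. (2019). Theorem 1 then identifies the limit.

For the converse, the loss on a small closed shell around a spurious minimum, within the matrices of rank at most $R$, exceeds the central value by a fixed amount. A descent sequence with small steps that starts inside the shell and below this level cannot cross it. ∎

### A.7 Proof of Theorem 3

Assume $Z\ne Y$. Let $V$ be an orthonormal basis of $\operatorname{col}B+\operatorname{row}Y_r$, and put
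$$T=V^\top Q^\alpha V,\qquad s_i=p_i^\alpha,\qquad M_i=V^\top(p_i+Q)^\alpha V.$$
Then $s_i+T\preceq M_i\preceq2(s_i+T)$.

Let $\tilde Y$ be the $\mathcal S^\alpha$-orthogonal projection of $Y$ onto the matrices with rows in $\operatorname{col}V$. Write $Z-\tilde Y=EV^\top$ and $\tilde Y-Y_r=NV^\top$, and let $\mathcal E,\mathcal N$ be their squared $\mathcal S^\alpha$-norms. By Pythagoras, it suffices to prove $\mathcal E\le C\kappa^\alpha r\log(2\kappa)\,\mathcal N/R$.

Let $G=\mathcal S^\alpha(Z-Y)$, and let $e_i$ be the rows of $E$. The rows of $GV$ are $g_i=M_ie_i$, and $\operatorname{rank}GV\le r$ because $GB=0$.

**A Crowded Window.** The spectrum of $T$ is covered by $m\le3\log(2\kappa)$ intervals $[\tau,2\tau)$ with $1\le\tau\le\kappa^\alpha$. One of the spectral projectors, $\Pi$, has rank at least $R/m$. Its range contains $d\ge R/m-2r$ orthonormal vectors $c$ with $Vc\in\operatorname{col}B\cap\ker Y_r$.

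Put $\tilde G=(P^\alpha+\tau)^{-1/2}GV(T+\tau)^{-1/2}$ and $\gamma=\|\tilde G\|$, so that $\|\tilde G\|_F^2\le r\gamma^2$. Choose $x$ and $y=V\tilde y$ with
$$x^\top Gy=\gamma,\qquad x^\top(P^\alpha+\tau)x=\tilde y^\top(T+\tau)\tilde y=1.$$
For $v=Vc$ we have $\|xv^\top\|^2_{\mathcal S^\alpha}\le4$. For every $u$ we have $\|uy^\top\|^2_{\mathcal S^\alpha}\le\frac2\tau u^\top(P^\alpha+\tau)u$. Apply (4) with $w=v$, note that $Zv=(E+N)c$, and sum over the $d$ vectors:
$$d\tau\gamma^2\le64\sum_i(s_i+\tau)|\Pi e_i|^2+64\,\mathcal N. \tag{15}$$

**Localization.** We claim that
$$\|(T+\tau)^{1/2}M_i^{-1}\Pi\|\le\frac{3\sqrt{3\tau}}{s_i+\tau}.$$
For $\alpha=1$ this is immediate, since $M_i=s_i+T$.

For $\alpha=2$ we have $M_i=s_i+T+2p_i\hat Q$, where $\hat Q=V^\top QV$ satisfies $\hat Q^2\preceq T\preceq M_i$. Let $c$ lie in the range of $\Pi$, and put $z=(s_i+T)^{-1}c$. Then $M_i^{-1}c=z-z'$ with $z'=2p_iM_i^{-1}\hat Qz$. Since $\|M_i^{-1/2}\|\le1/p_i$, we get $|z'|\le2|z|$ and $|T^{1/2}z'|\le2|T^{1/2}z|$. This proves the claim.

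Transposing the claim gives $\sum_i(s_i+\tau)|\Pi e_i|^2\le27\tau\|\tilde G\|_F^2\le27\tau r\gamma^2$. If $R\ge3460\,rm$, then (15) yields $\tau\gamma^2\le128\,m\mathcal N/R$.

Finally, $(s+\tau)(q+\tau)/(s+q)\le2\kappa^\alpha\tau$ for $s,q\in[1,\kappa^\alpha]$. Hence
$$\mathcal E\le\sum_ig_i^\top(s_i+T)^{-1}g_i\le2\kappa^\alpha\tau r\gamma^2\le256\,\kappa^\alpha rm\,\mathcal N/R.\qquad∎$$

### A.8 Proof of Theorem 4

Normalize $\|P^{\alpha-1+s}F\|_F=1$. Constants in this section depend only on $s$.

For $V$ with orthonormal columns, let $Y_V$ be the $\mathcal S^\alpha$-orthogonal projection of $Y$ onto the matrices with rows in $\operatorname{col}V$. Put $N_V=P^{\alpha/2}Y_VQ^{\alpha/2}$. If $f_i$ are the rows of $F$, the rows of $N_V$ are $p_i^{\alpha/2}\Phi(p_i)f_i$, where
$$\Phi(p)=Q^{\alpha/2}V\big(V^\top(p+Q)^\alpha V\big)^{-1}V^\top(p+Q)^{\alpha-1}.$$

**Singular Value Decay.** Let $p_0\ge1$ and $H=(p_0+Q)^{\alpha/2}$. For complex $p$ with $|p-p_0|\le p_0/4$, we have $(p+Q)^\alpha=H(I+\Delta)H$ with $\|\Delta\|\le9/16$. Hence
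$$\big\|HV(V^\top(p+Q)^\alpha V)^{-1}V^\top H\big\|\le16/7.$$
So $\Phi$ is analytic on this disc, with norm at most $3p_0^{\alpha/2-1}$.

Split $[1,(9/8)^k)$ into $k$ intervals $[p_0,9p_0/8)$. On each, replace $\Phi$ by its Taylor polynomial of degree less than $k$. By Cauchy's estimates, the error is at most $6\cdot2^{-k}p_0^{\alpha/2-1}$. Replace the rows with $p_i\ge(9/8)^k$ by zero, at a Frobenius cost of at most $3(9/8)^{-sk}$.

The $f_i$ span at most $r$ dimensions, so the resulting matrix has rank at most $k^2r$. Thus $\sum_{j>k^2r}\sigma_j(N_V)^2\le Ce^{-2ck}$ for every $k\ge0$. For $R\ge r$ it follows that
$$\|N_V\|_*\le C\sqrt r,\qquad\sigma_R(N_V)\le Cr^{-1/2}e^{-c\sqrt{R/r}}. \tag{16}$$

**Second-Order Points.** Assume $Z\ne Y$, and let $V$ span $\operatorname{col}B$. Then $GB=0$ means $Z=Y_V$. If $R<r$, the bound $\|Z-Y\|_{\mathcal S^\alpha}\le\|Y\|_{\mathcal S^\alpha}\le1$ suffices.

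Otherwise, let $u$ be a unit right singular vector of $N_V$ for $\sigma_R(N_V)>0$. Apply (4) with $v=Q^{-\alpha/2}u\in\operatorname{col}B$ and $w=Q^{\alpha/2}u$. Since $(p+q)^\alpha\le4p^\alpha q^\alpha$ for $p,q\ge1$, this gives $\|P^{-\alpha/2}GQ^{-\alpha/2}\|\le8\sigma_R(N_V)$. As $\langle G,Z\rangle=0$,
$$\|Z-Y\|_{\mathcal S^\alpha}^2=-\langle G,Y\rangle\le8\,\sigma_R(N_V)\,\|N_I\|_* .$$
Now apply (16) to both factors. ∎

### A.9 Proof of Proposition 1

Suppose that $\pi$ has unit diagonal, and that its off-diagonal row and column sums are at most $\delta<\frac13$. Then the left side of (12) is at least $(1-\delta)/(1+\delta)>\frac12$, so Lemma 2 applies.

**(a)** Here $w_{ij}=(i^2+j^2)^\alpha$. Use the indices $14^k$ for $0\le k\le R$, and take $a_i^2=b_i^2=(2i^2)^{\alpha/2}$. The off-diagonal entries of $\pi$ are at most $2\cdot14^{-|k-l|}$, so we may take $\delta=4/13$. Then pad with zeros.

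**(b)** After rescaling, $w_{ij}=(2j^2-2i^2+1)^2$. Use the indices $1,\dots,R+1$, with $a=b=\mathbf 1$. For $i\ne j$ we have $\pi_{ij}\le(5|i-j|)^{-2}$, so we may take $\delta=4/25$. In the construction of Lemma 2, $Z-Y=-\pi$. Hence
$$\|Z-Y\|_F\ge\sqrt{R+1},\qquad\|Y\|_F=\frac{|\pi\mathbf 1|\,|\pi^\top\mathbf 1|}{\mathbf 1^\top\pi\mathbf 1}\le\frac43 .$$

**(c)** Let $f=e_1+\dots+e_{n-1}$ and $F=\epsilon f^{\otimes D}+e_n^{\otimes D}$. The solution is $\epsilon Y_1+Y_2$, where $Y_1$ is supported on indices below $n$ and $Y_2$ on the entry $(n,\dots,n)$. Let $R$ be the tensor rank of $Y_1$. A two-dimensional slice of $Y_1$ contains a nonsingular Cauchy matrix of size $n-1$, so $R\ge n-1$.

Take an $R$-term decomposition of $\epsilon Y_1$ whose factors are supported below $n$. By minimality, the $R$ products obtained by deleting any one mode are linearly independent.

Perturb the factors slightly, and let $z$ collect their $n$-th coordinates. By this independence, the entries with exactly one index equal to $n$ add at least $c|z|^2$ to the loss. The contribution of the entry $(n,\dots,n)$ changes by $O(|z|^D)$. All other entries had zero error, so their contribution cannot decrease.

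Since $D\ge3$, the point is a local minimum. Its loss is $\frac12\|Y_2\|_{\mathcal S^\alpha}^2$, and the loss of the zero function tends to this value as $\epsilon\to0$. ∎
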